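# Optimal Non-Starvation Bounds for Adding Actions in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Overview

Mandel et al. (2017) study an agent that chooses the states at which an expert should supply new actions. Their Lemma 1 says that their rule, Expected Local Improvement (ELI), eventually collects enough actions to support an ε-optimal policy. The lemma gives no rate. It assumes that the model is drawn from a conditioned Dirichlet prior, and that each state has two outcomes with the same successor and different rewards.

We give a rule that needs neither assumption and competes with the best placement of requests in hindsight. Let $S$ be the number of states, and let $C$ be the sum, over states, of the largest probability of visiting that state. For all $B$ and ε simultaneously, the rule comes within ε of the best placement of $B$ requests after

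$$B\min\{2S,\ 98C/\epsilon\}$$

requests (Theorem 1). There are no hidden logarithms, and the rule is not told $B$, $C$ or ε. In the worst case the bound is optimal up to a universal constant (Theorem 3).

The rule chooses its own exploration episodes, about $m^2$ of them for $m$ requests. It controls the probability that a policy needs a missing action, and for that guarantee the exponent 2 is optimal (Theorem 4). If only the value guarantee is wanted, we show that the best exponent lies between 3/2 and 2 (Proposition 2), and we leave it undetermined.

We also strengthen the lemma for ELI itself to a finite-time bound for a fixed model and any learner (Theorem 2). ELI cannot match the new rule: it may need $\Omega(S)$ requests when $B=C=1$ (Proposition 1). Like the original lemma, our results concern the actions collected, not the learner's regret.

## Details of the Setting

**Model** Episodes last at most τ steps and start from a fixed distribution. An action at state $s$ produces an outcome $o$ in a finite set $\mathcal O$ according to an unknown distribution. Known functions give the reward $R(s,o)$ and the successor $T(s,o)$, which may end the episode. We rescale rewards so that their totals along paths of at most τ steps lie in a common interval of length 1.

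Each state has an arbitrary fixed list of actions $0,1,2,\dots$.[1] Action 0 is available initially, and the $j$-th request at that state adds action $j$. The agent learns about an action only by playing it. An allocation $x=(x_s)$ counts the requests at each state. We write $\mathcal M(x)$ for the resulting MDP, $V(x)$ for its optimal value, and $x^m$ for the allocation after $m$ requests.

[1] Finite lists can be extended by repetition. Random lists, including those of experts who improve with each request at a state, are handled by conditioning.

**Starvation** A policy π assigns a list position $\pi(s,t)$ to each state and timestep. Its value is $V^\pi$. The number of requests needed to make all of its actions available is

$$B(\pi)=\sum_s b_s(\pi),\qquad b_s(\pi)=\max_t\pi(s,t).$$

Its starvation probability $\sigma_x(\pi)$ is the probability that, when run with the full lists, it uses an action missing from $\mathcal M(x)$. Replacing missing actions by action 0 shows that

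$$V^\pi-V(x)\le\sigma_x(\pi).\tag{1}$$

**Reach** Let $w_s(x)$ be the largest probability of visiting $s$ during an episode of $\mathcal M(x)$. It is nondecreasing in $x$. Put

$$C(x)=\sum_s w_s(x)\in[1,S],\qquad C=\sup_x C(x).$$

This is a state-only version of the cumulative reachability that characterizes coverability (Xie et al. 2023). It can be far smaller than $S$. For example, if at each step every policy's state distribution is at most twice some common distribution, then $C\le2\tau$.

## Details of State Selection Methods

**ELI** Each action has a Dirichlet posterior whose prior parameters all equal $c>0$. Before each request, ELI takes fresh independent posterior draws for every action, as in BOSS (Asmuth et al. 2009). Let $J$ be the total number of draws per action, over all timesteps. Set $y_{s,t}(o)=R(s,o)+\hat V(T(s,o),t+1)$, where $\hat V(s,t)$ is the largest expectation of $y_{s,t}$ under the draws used at $(s,t)$, and $\hat V=0$ after the episode ends. With $V_{max}(s,t)=\max_o y_{s,t}(o)$ and current action set $\mathcal A_s$, ELI selects a state maximizing

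$$\frac{1}{|\mathcal A_s|+2}\sum_{t=1}^{\tau}\big(V_{max}(s,t)-\hat V(s,t)\big).$$

**Other Earlier Approaches** Cycling through the states avoids starvation trivially, but can spend about $SB$ requests where $B$ would do. Halpern, Rong, and Saxena (2010) discover actions through a special explore action, with guarantees that depend polynomially on $S$. Chandak et al. (2020) study action sets whose growth the agent does not control. Xu et al. (2025) generate actions at a cost in a contextual problem without transitions. Zhang et al. (2026) choose states at which to query a collaborator, but each query returns one simulated transition. We know of no earlier bound in terms of $C$ against the best placement of requests.

**Reach Quotas (RQ)** Our rule gives each state a quota proportional to its reach, rounded down as in Jefferson's apportionment method (Balinski and Young 1982). Reach is unknown and changes as actions arrive, so we compute the quotas one timestep at a time.

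A *cyclic* request goes to the next state in a fixed cyclic order. Phase $k=0,1,\dots$ uses $\lambda=2^{-k}$ and opens with $2^k$ cyclic requests. Then, for $t=1,\dots,\tau$:

1. Let $h_{s,t}$ be the largest probability of visiting $s$ by time $t$, among policies obeying this phase's earlier quotas: $\pi(s',u)\le n_{s',u}$ for all $s'$ and $u<t$. Compute estimates $\hat h_{s,t}$ by the routine below, with accuracy $\theta=\lambda/6$ and confidence parameter $\delta'=\delta/(\tau2^{k+1})$.
2. Set $n_{s,t}=\lfloor\hat h_{s,t}/\lambda\rfloor$ for all $s$.
3. While some $s$ has received fewer than $n_{s,t}$ *targeted* requests since the start of the run, make one cyclic request and then one targeted request at $s$.

**Estimating Reach** Maximal visitation probabilities are standard in reward-free exploration (Jin et al. 2020), and can be estimated by running a regret minimizer for each target (Al-Marjani, Tirinzoni, and Kaufmann 2023). We need all targets at once, at a cost only logarithmic in $S$. Chen, Pacchiano, and Zhang (2024) reduce the dependence on $S$ by pruning states that are hard to reach. We instead skip over states that offer no choice. We combine this with the staged updates of Zhang, Zhou, and Ji (2020), the reward-free Q-learning of Zhang, Ma, and Singla (2020), and the $1/n$ bonuses of Ménard et al. (2021).

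The *nodes* are:

- a root at time 0, whose only action starts an episode;
- the pairs $(s,u)$ with $1\le u<t$ and $n_{s,u}\ge1$, with actions $0,\dots,n_{s,u}$;
- a final node ⊥, assigned time $t$, which is reached at time $t$ or on earlier termination.

Away from nodes we play action 0. An *arm* is a non-final node together with one of its actions, and $D$ is the number of arms. Playing an arm produces a *segment* ξ. It consists of the states visited after the arm is played, up to and including the time of the next node, $\mathrm{end}(\xi)$. For a state $y$ and a function $f$ on nodes, let

$$F_y(\xi,f)=\begin{cases}1&\text{if }\xi\text{ visits }y,\\ f(\mathrm{end}(\xi))&\text{otherwise.}\end{cases}$$

Each arm $z$ keeps estimates $\hat h_y(z)$, initially 0, and an uncertainty $U(z)$, initially 1. At a node, each of these quantities is the maximum over its arms. At ⊥ they are 0. We always play an arm with the largest $U$.

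Put $\kappa=1+1/\tau$. The plays of each arm are divided into stages of lengths $\ell_1=\tau$ and $\ell_{i+1}=\lfloor\kappa\ell_i\rfloor$. Let $\beta_i=\tau\log(4DSi^2/\delta')$. After the episode that completes stage $i$ of $z$, set

$$\hat h_y(z)\leftarrow\frac1{\ell_i}\sum_\xi F_y(\xi,\hat h_y),\qquad U(z)\leftarrow\frac1{\ell_i}\Big(\beta_i+\sum_\xi U(\mathrm{end}(\xi))\Big).$$

The sums run over the segments of that stage. Each term uses the tables in force when its episode began. We stop once $U(\text{root})\le\theta$ and return $\hat h_{y,t}=\hat h_y(\text{root})$.

## Proof of Theorem 1

**Theorem 1. (Competitive non-starvation)** *Run RQ with $\delta\in(0,1)$ on any instance. With probability at least $1-\delta$, for all $m\ge1$ and all policies π,*

$$V^\pi-V(x^m)\le\sigma_{x^m}(\pi)\le\frac{98\,C(x^m)\,B(\pi)}{m}.\tag{2}$$

*On every run, $x^m_s\ge\lfloor m/(2S)\rfloor$ for all $s$, and the number of episodes before request $m$ is $O(\tau^4m^2\log^2(2S\tau m/\delta))$.*

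Applying the theorem to an optimal policy for the best allocation of $B$ requests gives the bound in the overview. The theorem also gives the conclusion of the original lemma after $2SN_\epsilon$ requests, where $N_\epsilon$ is the number of actions per state assumed there to suffice. We begin with the estimation routine.

**Lemma A. (Reach estimates)** *The routine always stops within $O(D\tau^2\theta^{-1}\log^2(2DS\tau/(\theta\delta')))$ episodes. With probability at least $1-\delta'$, every state $y$ satisfies*

$$\hat h_{y,t}\le3(h_{y,t}+\theta),\qquad h_{y,t}\le3(\hat h_{y,t}+\theta).$$

*Proof.* For a node or arm, let $h_y$ be the largest probability, under the quotas, of visiting $y$ strictly after it and by time $t$. Dynamic programming gives $h_y(z)=\mathbb E F_y(\xi,h_y)$ for each arm $z$, with maxima at nodes and $h_y(\text{root})=h_{y,t}$. No choice is made inside a segment, so we may draw the successive segments of each arm in advance as an i.i.d. sequence.

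Let $X\in[0,1]$ have mean μ, and put $a=1/\tau$. Then

$$\mathbb Ee^{aX}\le e^{\mu(e^a-1)}\le e^{a\kappa\mu},\qquad \mathbb Ee^{-aX}\le e^{-\mu(1-e^{-a})}\le e^{-a\mu/\kappa}.$$

Let $\bar X$ be the average of $F_y(\xi,h_y)$ over stage $i$ of $z$. By Markov's inequality, each of

$$\bar X\le\kappa h_y(z)+\beta_i/\ell_i,\qquad h_y(z)\le\kappa(\bar X+\beta_i/\ell_i)\tag{3}$$

fails with probability at most $e^{-\beta_i/\tau}$. Hence (3) holds for all $y,z,i$ with probability at least $1-\delta'$.

On this event, we claim that every node and arm at time $u$ always satisfies

$$\hat h_y\le\gamma(h_y+U),\qquad h_y\le\gamma(\hat h_y+U),\qquad\text{where }\gamma=\kappa^{t-u}.\tag{4}$$

This holds initially and at ⊥, and it passes from arms to nodes by taking maxima. Consider an update of $z$, and let $\bar U$ be the stage average of $U(\mathrm{end}(\xi))$. Each segment ends at a later time. Induction over episodes therefore gives, for the new estimate,

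$$\hat h_y(z)\le\frac\gamma\kappa(\bar X+\bar U),\qquad \bar X\le\frac\gamma\kappa(\hat h_y(z)+\bar U).$$

Combining these with (3), $\gamma\ge\kappa$ and $U(z)=\bar U+\beta_i/\ell_i$ proves (4). At the root $\gamma\le e<3$, which gives the stated accuracy.

Now suppose that at least $K$ episodes are played. Let $\Sigma_u$ be the sum, over the first $K$ episodes, of the value of $U$ at the episode's first node with time at least $u$. We use the tables from the start of each episode. Then $\Sigma_0>K\theta$ and $\Sigma_t=0$.

An episode with no node at time $u$ contributes equally to $\Sigma_u$ and $\Sigma_{u+1}$. Otherwise it contributes $U(z)$ to $\Sigma_u$, where $z$ is the arm played, and $U(\mathrm{end}(\xi))$ to $\Sigma_{u+1}$. The first stage of $z$ contributes at most τ to $\Sigma_u$. Since $\ell_{i+1}\le\kappa\ell_i$, stage $i+1$ contributes at most

$$\kappa\Big(\beta_i+\sum_{\xi\text{ in stage }i}U(\mathrm{end}(\xi))\Big).$$

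Also $\ell_{i+1}\ge(1+\frac1{2\tau})\ell_i$, so an arm completes at most $I=\lceil1+3\tau\log K\rceil$ stages. If $D_u$ arms have time $u$, it follows that

$$\Sigma_u\le\kappa\Sigma_{u+1}+D_u(\tau+2I\beta_I).$$

Thus $K\theta\le eD(\tau+2I\beta_I)$. Solving for $K$ gives the episode bound. □

*Proof of Theorem 1.* The confidence parameters of all calls sum to δ. We work on the event that every call is accurate.

First we bound starvation at the end of a phase. Fix π, and call $(s,t)$ an *excess* if $\pi(s,t)>n_{s,t}$. All quotas have been filled, so π can need a missing action only at an excess. For each state with an excess, let $t_s$ be its last excess time.

The policy $\min(\pi,n)$ obeys the quotas and follows the same trajectory as π until the first excess is encountered. The probability that this first excess is at $s$ is therefore at most

$$h_{s,t_s}\le3\big((n_{s,t_s}+1)\lambda+\lambda/6\big)\le\tfrac72\lambda(n_{s,t_s}+1)\le\tfrac72\lambda\,b_s(\pi).$$

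Summing over $s$, at the end of the phase and ever after,

$$\sigma_x(\pi)\le\tfrac72\lambda B(\pi).\tag{5}$$

Next we count requests. If $n_{s,t}\ge1$, then $\hat h_{s,t}\ge\lambda$. Lemma A then gives $\hat h_{s,t}\le3h_{s,t}+\hat h_{s,t}/2$, so $n_{s,t}\le6h_{s,t}/\lambda$.

Suppose request $m$ occurs in phase $k$. Every earlier call used only actions in $\mathcal M(x^m)$, so every quota computed so far at $s$ is at most $6\cdot2^kw_s(x^m)$. Counting the phase openings and the pairs of requests in step 3,

$$m\le2^{k+1}+12\cdot2^kC(x^m)\le14\cdot2^kC(x^m).$$

If $k\ge1$, applying (5) to phase $k-1$ gives

$$\sigma_{x^m}(\pi)\le7\cdot2^{-k}B(\pi)\le98\,C(x^m)B(\pi)/m.$$

If $k=0$, the right side exceeds 1 unless $B(\pi)=0$, in which case π never starves. Together with (1), this proves (2).

The remaining claims do not use the accuracy event. At least half of the first $m$ requests are cyclic, which gives the bound on $x_s^m$. A phase-$k$ call made before request $m$ has $2^k\le m$. Its quotas have already been filled, so $D\le1+2\tau m$. By Lemma A it plays $O(\tau^3m2^k\log^2(2S\tau m/\delta))$ episodes. Summing over the τ calls in each phase and over $k$ completes the proof. □

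## Proof of Theorem 2

**Theorem 2. (ELI in finite time)** *Fix an instance and $N\ge1$. Suppose each state $s$ has an outcome $o_s$ that pays at least $\Delta>0$ less than another outcome with the same successor. Suppose also that each of the first $N$ actions at $s$ produces $o_s$ with probability at least $p>0$. Let $L=\log(2SN/\delta)$. For any learner and request schedule, with probability at least $1-\delta$, ELI has at least $N$ actions at every state after $m$ requests, provided that*

$$m\ge\max\left\{\frac{4eS(N+1)(2JN)^{1/c}}{\Delta}\Big(|\mathcal O|+\frac{2(1+L/c)}p\Big),\ 8\log\frac2\delta\right\}.$$

Under the hypotheses of the original lemma, $\Delta>0$ and almost surely $p>0$. That lemma follows by taking $N=N_\epsilon$ and letting $\delta\to0$.

*Proof.* Consider one of these $SN$ actions, and let $k_n$ count the occurrences of $o_s$ in its first $n$ plays. Since $1-1/e>1/2$, the process $\exp(np/2-k_n)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ we have $n\le2(k_n+L)/p$ for all these actions and all $n$. Their posterior means then always satisfy

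$$\frac{k_n+c}{n+c|\mathcal O|}\ge\mu:=\Big(|\mathcal O|+\frac{2(1+L/c)}p\Big)^{-1}.\tag{6}$$

Let $X\sim\mathrm{Beta}(\alpha,\alpha')$, and let $G\sim\mathrm{Gamma}(\alpha+\alpha')$ be independent of it. Then $XG\sim\mathrm{Gamma}(\alpha)$, and Jensen's inequality gives, for $z>0$,

$$(1+1/z)^{-\alpha}=\mathbb Ee^{-XG/z}\ge\Pr(X\le z\,\mathbb EX)\,e^{-\alpha}.$$

Hence $\Pr(X\le z\,\mathbb EX)\le(ez)^\alpha$. Put $q=\mu(2JN)^{-1/c}/e$. Since $\alpha=k_n+c\ge c$, a draw from a posterior satisfying (6) gives $o_s$ mass below $q$ with probability at most $1/(2JN)$.

Call a state *short* if it has fewer than $N$ actions. Call a request *good* if (6) currently fails for some action, or no state is short, or all draws at the first short state $s$ give $o_s$ mass at least $q$. Given the past, each request is good with probability at least 1/2. By the Azuma–Hoeffding inequality, more than $m/4$ requests are good, except with probability $e^{-m/8}\le\delta/2$.

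Suppose that (6) always holds and some state is still short after $m$ requests. At a good request, the first short state has $V_{max}(s,t)-\hat V(s,t)\ge\Delta q$ for every $t$. Its score is thus at least $\tau\Delta q/(N+1)$. The selected state $s'$ has score at most $\tau/(|\mathcal A_{s'}|+2)$, so $|\mathcal A_{s'}|\le(N+1)/(\Delta q)$. Each selection enlarges $\mathcal A_{s'}$, so there are at most $S(N+1)/(\Delta q)\le m/4$ good requests. The total failure probability is therefore at most δ. □

## Hard Domains

**Layers** This domain hides a single rewarding action. It shows that the request bound of Theorem 1 cannot be improved, however many episodes are played.

**Theorem 3. (Requests are optimal)** *Let $1\le C_0\le S$ and $B\ge1$ be integers, let $0<\epsilon\le1/4$, and let $m\le\frac B{16}\min\{S,C_0/\epsilon\}$. For every rule there is an instance with $S$ states and $C\le C_0$, and a policy with $B(\pi)=B$, such that $V^\pi-V(x^m)\ge4\epsilon$ with probability at least 1/2.*

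*Proof.* Use horizon $C_0$ and $C_0$ layers, each with $q=\min\{\lfloor S/C_0\rfloor,\lfloor1/(4\epsilon)\rfloor\}$ states.[2] Any remaining states are unreachable. Episodes start uniformly in the first layer. An ordinary action pays 0 and moves uniformly into the next layer, or ends the episode in the last layer. A special outcome pays 1 and ends the episode.

Run the rule with all actions ordinary. Since $m\le BC_0q/2$, at most half of the layered states receive $B$ requests. So some layered state $s^*$ receives $B$ requests with probability at most 1/2.

Now let action $B$ at $s^*$ always produce the special outcome. The run is unchanged until that action is requested, so $V(x^m)=0$ with probability at least 1/2. The policy that plays this action at $s^*$ and action 0 elsewhere has value $1/q\ge4\epsilon$. Each layered state has reach at most $1/q$, so $C\le C_0$. □

[2] A long horizon is not essential. We can instead enter one of $2^d$ groups of $q$ states through a binary tree steered by actions 0 and 1. The same argument applies to $m\le B2^dq/2$, with horizon $d+1$, $C<2^{d+1}$ and $B(\pi)\le B+d$.

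**Idle States** The ELI score does not account for reach. The next domain shows that the factor $S$ in Theorem 2 is necessary.

**Proposition 1. (ELI is not competitive)** *For all $c$ and $J$ there is $\gamma>0$ with the following property. For all large $S$, there is an instance with $C=1$, satisfying the hypotheses of Theorem 2, on which one request gains 1/200 in value. Under any learner, ELI gains nothing from its first $\lfloor\gamma S\rfloor$ requests with probability at least 1/2.*

*Proof.* Take $\tau=1$ and two outcomes, success with reward 1 and failure with reward 0. Initial actions fail with probability 1/100 and added actions with probability 1/200. Every episode starts at $s_1$. The score of a state with one action is one third of its smallest sampled failure probability.

By the maximal inequality for reverse martingales, the empirical failure rate of action 0 at $s_1$ never exceeds 1/10, with probability at least 9/10. Suppose it is at most 1/10 after $n$ plays. The likelihood of a failure probability in $[1/2,1]$ is then at most $2^{-n}$. On $[0.1,0.2]$ the likelihood is at least $(0.1^{0.1}0.8^{0.9})^n\ge2^{-n}$. So on $[1/2,1]$ the posterior density is at most $1/\beta$ times the prior density, where β is the prior mass of $[0.1,0.2]$.

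During the first $S/2-1$ requests, at least $S/2$ other states are untouched, and their draws come from the prior. The probability that all their scores are below 1/6 is at most $(1-2^{-J})^{S/2}$. Otherwise, $s_1$ can receive its first request only if all its draws are at least 1/2 and its score is the largest. By the density bound and symmetry, this has probability at most $2\beta^{-J}/S$. A union bound proves the claim with $\gamma=\beta^J/10$. □

**Hidden Heavy Leaves** Here one action favors a small set of states, yet its samples look like those of every other action. The construction uses moment matching from distribution testing (Raskhodnikova et al. 2009; Wu and Yang 2019).

**Theorem 4. (The episode exponent is optimal)** *Fix an integer $d\ge3$ and let $m$ be large. Consider any rule that plays at most $K=m^{2-3/d}$ episodes before request $m$. There is an instance with $\tau=2$, $S=10m+1$ and $C\le d+2$, and a policy with $B(\pi)\ge1$, such that with probability at least 1/2,*

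$$\sigma_{x^m}(\pi)\ge\frac{m^{1/d^2}}{240d}\cdot\frac{B(\pi)}m.$$

*Proof.* A start state leads to $M=10m$ leaves, and all rewards are 0. Put

$$\rho=M^{1/d^2},\quad\eta=\rho^{-d},\quad A=\lceil\eta M\rceil,\quad\zeta=\rho^{-d-2},\quad r=\lfloor M\zeta/2\rfloor.$$

Let $\nu_0$ be uniform on $\{1,\dots,d\}$, and let $\phi_j$ be the Lagrange basis polynomials for these points. Let $\nu_1$ give mass η to ρ and mass $1/d-\eta\phi_j(\rho)$ to $j$. For $\rho>d$ these masses are positive, because $|\phi_j(\rho)|\le\rho^{d-1}$. By interpolation, $\nu_1$ is a probability distribution with the same moments as $\nu_0$ through order $d-1$.

Choose $a^*$ uniformly from $\{1,\dots,A\}$. For $1\le a\le A$ and each leaf $y$, draw independent weights $Z_{a,y}$, from $\nu_1$ if $a=a^*$ and from $\nu_0$ otherwise. At the start state, action $a$ leads to $y$ with probability proportional to $Z_{a,y}$. All other actions there lead to a uniform leaf. We generate the successive outcomes of $a$ by running independent Poisson processes with rates $Z_{a,y}$ and reading their labels in time order.

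Expanding the Poisson probabilities in powers of $Z$, all terms of degree below $d$ cancel. So the laws of $\mathrm{Poisson}(\zeta Z)$ under $\nu_0$ and $\nu_1$ differ in total variation by at most

$$\sum_{i\ge d}\frac{(2\zeta\rho)^i}{i!}\le(2\zeta\rho)^d.$$

Given the counts, arrival times are uniform. Hence the two laws of all points of $a^*$ in $[0,\zeta]$ differ by at most $M(2\zeta\rho)^d=(2/\rho)^d=o(1)$.

Let $\mathcal G$ consist of these points, the index $a^*$, the outcome sequences of all other actions, and the rule's random seed. Let $\mathcal E$ be the event that no later point of $a^*$ is used before request $m$. Then $\mathcal G$ determines $\mathcal E$. On $\mathcal E$ it also determines the set $W$ of requested leaves.

If $a^*$ also used $\nu_0$, the run would be independent of $a^*$. This action would then be played more than $r$ times with probability at most $K/(rA)=O(\rho^{2-d})$. Its total rate is at least $M$, and $M\zeta\to\infty$, so it has at least $r$ points in $[0,\zeta]$ with probability $1-o(1)$. By the total variation bound, $\Pr(\mathcal E)=1-o(1)$ under $\nu_1$ as well.

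Let $Y=\{y:Z_{a^*,y}=\rho\}$. Given $\mathcal G$, a leaf with no point of $a^*$ in $[0,\zeta]$ lies in $Y$ with probability $\eta e^{-\zeta\rho}/\mathbb E_{\nu_1}e^{-\zeta Z}\le\eta$. The expected number of leaves in $Y$ that do have such a point is at most $\eta M\zeta\rho$. Therefore

$$\mathbb E\big[|Y\cap W|\,\mathbf 1_{\mathcal E}\big]\le\eta m+\eta M\zeta\rho=(0.1+o(1))\eta M.$$

By Markov's inequality and binomial concentration, with probability at least $0.8-o(1)$,

$$|Y\cap W|\le\tfrac12\eta M,\qquad\tfrac34\eta M\le|Y|\le\tfrac54\eta M.$$

In that case $\rho|Y|\le M$. The total weight of $a^*$ is then at most $2dM$, and $C\le1+d+\rho|Y|/M\le d+2$. Let π play $a^*$ at the start, action 1 on $Y$, and action 0 elsewhere. Then

$$B(\pi)\le A+|Y|\le30\eta m,\qquad\sigma_{x^m}(\pi)\ge\frac{\rho\,|Y\setminus W|}{2dM}\ge\frac{\rho\eta}{8d}.$$

Since $\rho\ge m^{1/d^2}$, averaging over the random instance yields a fixed instance as claimed. □

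**Hidden Rewards** Theorem 4 concerns starvation. A birthday argument shows that the value guarantee alone also needs superlinearly many episodes.

**Proposition 2. (Episodes for value)** *Let $A$ be a large integer and $m\le A^2$. Consider any rule that plays at most $K=A^{3/2}/16$ episodes before request $m$. There is an instance with $\tau=2$, $S=A^4+1$ and $C\le3$, and a policy with $B(\pi)\le2A$, such that $V^\pi-V(x^m)\ge1/2$ with probability at least 1/2.*

Taking $A$ to be a small constant multiple of $m$ shows that any $O(CB(\pi)/m)$ value bound requires $\Omega(m^{3/2})$ episodes.

*Proof.* In the null instance, all actions at the start state lead uniformly to $M=A^4$ leaves, and no action earns reward. For the alternative, draw $a^*$ uniformly from $\{1,\dots,A\}$, and draw independent uniform leaves $y_1,\dots,y_A$. Action $a^*$ now leads to $y_i$ for a uniform index $i$, and action 1 at each $y_i$ earns 1. Then $C\le3$, and a policy with $B(\pi)\le2A$ has value 1.

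Let $r=\lfloor\sqrt A/2\rfloor$. The first $r$ indices drawn by $a^*$ are distinct with probability at least 7/8. When they are, we couple the corresponding leaves to the first $r$ entries in the null outcome sequence of $a^*$, and draw the other $y_i$ independently. The two runs then agree unless one of the following happens in the null run:

- it plays $a^*$ more than $r$ times, which has probability at most $K/((r+1)A)\le1/8$;
- it visits a leaf that has already received a request, which has probability at most $Km/M=o(1)$.

The null run requests one of the independently drawn $y_i$ with probability at most $Am/M=o(1)$. So with probability at least $3/4-o(1)$, the rewarding action is available for at most $r$ indices, and $V(x^m)\le\max\{r/A,A/M\}\le1/2$. Averaging gives a fixed instance. □

## References

Al-Marjani, A.; Tirinzoni, A.; and Kaufmann, E. 2023. Active coverage for PAC reinforcement learning. In *COLT*.

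Asmuth, J.; Li, L.; Littman, M. L.; Nouri, A.; and Wingate, D. 2009. A Bayesian sampling approach to exploration in reinforcement learning. In *UAI*.

Balinski, M. L., and Young, H. P. 1982. *Fair Representation*. Yale University Press.

Chandak, Y.; Theocharous, G.; Nota, C.; and Thomas, P. S. 2020. Lifelong learning with a changing action set. In *AAAI*.

Chen, M.; Pacchiano, A.; and Zhang, X. 2024. State-free reinforcement learning. arXiv:2409.18439.

Halpern, J. Y.; Rong, N.; and Saxena, A. 2010. MDPs with unawareness. In *UAI*.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. In *ICML*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2017. Where to add actions in human-in-the-loop reinforcement learning. In *AAAI*, with supplement.

Ménard, P.; Domingues, O. D.; Jonsson, A.; Kaufmann, E.; Leurent, E.; and Valko, M. 2021. Fast active learning for pure exploration in reinforcement learning. In *ICML*.

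Raskhodnikova, S.; Ron, D.; Shpilka, A.; and Smith, A. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39(3).

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.

Xu, J.; Jain, V.; Wilder, B.; and Singh, A. 2025. Online decision making with generative action sets. arXiv:2509.25777.

Zhang, K.; Niu, H.; Shi, L.; Li, D.; Qu, G.; and Deng, Z. 2026. Ask to learn: Query-based collaborative reinforcement learning. arXiv:2610.27606.

Zhang, X.; Ma, Y.; and Singla, A. 2020. Task-agnostic exploration in reinforcement learning. In *NeurIPS*.

Zhang, Z.; Zhou, Y.; and Ji, X. 2020. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*.
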